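# Viscosity Approximation with a Nonexpansive Outer Mapping: Exact Conditions for Convergence in Norm, with Applications to Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sae-jia and Suantai studied an inertial viscosity algorithm that uses a contraction $f$ to select a common fixed point of nonexpansive mappings satisfying NST-condition(I). We correct its inertial safeguard and determine what is needed when $f$ is only nonexpansive. The algorithm converges strongly under all errors that are negligible relative to the viscosity weights if and only if the selection problem has a unique solution and is well-posed. If the solution set is nonempty and bounded, well-posedness likewise characterizes convergence of the distance to that set to zero. Browder's condition $(S)_+$ for $I-f$ at the solutions implies well-posedness. Conversely, if $(S)_+$ fails at a point not fixed by $f$, then no deterministic first-order method approaches the solution set in norm for all smooth convex inner problems, even with exact computations. For bi-level optimization with a smooth convex outer function, the corresponding condition is the Kadec–Klee property.

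**MSC:** 47H09; 47J25; 49K40; 90C25

**Keywords:** viscosity approximation; hierarchical fixed point problem; nonexpansive mappings; well-posedness; convex bi-level optimization

## 1. Introduction

A fixed point problem often has many solutions, and a second criterion is used to choose among them. Viscosity methods make this choice during the iteration, by adding a small multiple of an outer mapping. This paper determines which nonexpansive outer mappings can be used.

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $F(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto $C$, $d(x,C)$ for the distance to $C$, and $B(x,\rho)$ for a closed ball. Given nonexpansive mappings $T,f:H\to H$ with $F(T)\ne\emptyset$, the problem is to

$$\text{find } u\in H \text{ such that } u=P_{F(T)}f(u).\tag{1.1}$$

Its solution set is denoted by $\Omega$.

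Halpern [1] treated constant $f$. For a contraction $f$, Moudafi [2] introduced viscosity approximation, usually written as

$$x_{n+1}=\gamma_nf(x_n)+(1-\gamma_n)Tx_n.\tag{1.2}$$

Takahashi [3] replaced $T$ by a sequence $\{T_n\}$. Sabach and Shtern [4] applied (1.2) to the minimization of a strongly convex function over the solutions of a convex problem, and Shehu, Vuong and Zemkoho [5] added inertia.

In 2023, Sae-jia and Suantai [6] proposed the scheme

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=\gamma_nf(y_n)+(1-\gamma_n)T_ny_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\alpha_nT_nz_n+\beta_nT_ny_n.\end{cases}\tag{1.3}$$

Their Theorem 3.1 asserts strong convergence to the solution of (1.1) when $f$ is a contraction and $\{T_n\}$ satisfies NST-condition(I) with $T$. Contractivity is still assumed in recent work on countable families [7].

The assumption has been relaxed in several ways. Yamada [8] allowed a Lipschitz strongly monotone outer operator, and Suzuki [9] allowed Meir–Keeler contractions. Moudafi and Maingé [10] studied (1.1) for nonexpansive $f$. Explicit schemes for that case use an additional contraction together with regularity assumptions such as an error bound for $T$ [11, 12]. Another approach ties the weights to the geometry of the inner problem [13]; see [14] for recent accelerated diagonal methods.

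Two further lines of work are closest to ours. In finite dimensions, Ogura and Yamada [15], Cabot [16] and Solodov [17] proved $d(x_n,\Omega)\to0$ for related schemes under boundedness assumptions. In infinite dimensions, Kadec–Klee conditions are a classical way to obtain strong convergence of exact minimizers of penalized problems [18].

We prove the following for nonexpansive $f$, with the inertial term in (1.3) kept of size $o(\gamma_n)$.

1. For each pair $(f,T)$, the scheme converges strongly under all errors of size $o(\gamma_n)$ if and only if (1.1) has a unique solution and is well-posed. If $\Omega$ is nonempty and bounded, well-posedness is equivalent to $d(x_n,\Omega)\to0$ under all such errors (Theorem 3.1). No error bound, compactness, uniform monotonicity or boundedness of the iterates is assumed.
2. Consider the problems in which $\Omega$ is nonempty and bounded and $F(T)\cap F(f)=\emptyset$. The scheme gives $d(x_n,\Omega)\to0$ on all of them if and only if $I-f$ satisfies $(S)_+$ outside $F(f)$. Otherwise every deterministic first-order method fails on one of them (Theorem 3.4).
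3. In the bi-level theorem of [6], strong convexity can be replaced by the Kadec–Klee property at the solution, provided that the solution exists and is unique. This holds in every Hilbert space (Theorem 3.5).

To our knowledge, the two characterizations are new.

Section 2 contains definitions and lemmas. The main theorems are proved in Section 3. Section 4 applies them to a classification model, and Section 5 concludes.

## 2. Preliminaries

We begin with standard facts, which can be found in [19].

**Lemma 2.1.** *Let $S:H\to H$ be nonexpansive.*

1. *$\langle (I-S)x-(I-S)y,x-y\rangle\ge\frac12\|(I-S)x-(I-S)y\|^2$ for all $x,y$.*
2. *If $v_j\rightharpoonup v$ and $v_j-Sv_j\to\xi$, then $v-Sv=\xi$.*
3. *$F(S)$ is closed and convex, and it is nonempty if $S$ has bounded range.*

*Moreover, if $\omega$ is convex with $L$-Lipschitz gradient, then $I-s\nabla\omega$ is nonexpansive for $0<s\le2/L$.*

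Put $G=I-f$. This mapping is monotone and 2-Lipschitz, and

$$\Omega=\{u\in F(T):\langle Gu,p-u\rangle\ge0\text{ for all }p\in F(T)\}.$$

By Lemma 2.1 applied to $P_{F(T)}f$, the set $\Omega$ is closed and convex, and it is nonempty if $F(T)$ is bounded.

**Lemma 2.2.** *Suppose $\Omega\neq\emptyset$. The vector $\xi=Gu$ and the affine function $\ell(x)=\langle\xi,x-u\rangle$ do not depend on the choice of $u\in\Omega$. Moreover, $\ell\ge0$ on $F(T)$, and $\Omega$ is the zero set of*

$$r(x)=\|x-Tx\|+\|Gx-\xi\|+|\ell(x)|.$$

*Proof.* For $u,u'\in\Omega$ we have $\langle Gu,u'-u\rangle\ge0$ and $\langle Gu',u-u'\rangle\ge0$. Adding and using Lemma 2.1(1) gives $Gu=Gu'$, and then both inequalities are equalities. This proves the independence and shows that $r=0$ on $\Omega$. The inequality $\ell\ge0$ on $F(T)$ restates that $u\in\Omega$. If $r(x)=0$, then $x\in F(T)$ and $\langle Gx,p-x\rangle=\ell(p)\ge0$ for all $p\in F(T)$. ∎

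The next notion adapts well-posedness in the sense of Tikhonov and Levitin–Polyak [20] to (1.1).

**Definition 2.3.** Suppose $\Omega\ne\emptyset$. A bounded sequence $\{v_j\}$ is *approximating* if $r(v_j)\to0$. Problem (1.1) is *well-posed* if $d(v_j,\Omega)\to0$ for every approximating sequence.

**Definition 2.4** (Browder; see [21]). The mapping $G$ satisfies $(S)_+$ *at* $u$ if

$$v_j\rightharpoonup u\quad\text{and}\quad\limsup_j\langle Gv_j,v_j-u\rangle\le0\qquad\text{imply}\qquad v_j\to u.$$

**Proposition 2.5.** *Suppose $\Omega\ne\emptyset$. Problem (1.1) is well-posed in each of the following cases:*

1. *$G$ satisfies $(S)_+$ at every point of $\Omega$;*
2. *every bounded sequence with $v_j-Tv_j\to0$ has a strongly convergent subsequence.*

*In particular, it is well-posed if $\dim H<\infty$.*

*Proof.* Every subsequence of an approximating sequence has a further subsequence $v_j\rightharpoonup v$. Lemma 2.1(2) gives $Tv=v$ and $Gv=\xi$, and also $\ell(v)=0$. Hence $v\in\Omega$. Since $Gv_j\to\xi$, we have $\langle Gv_j,v_j-v\rangle\to0$. In either case a subsequence converges strongly to $v$. ∎

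**Definition 2.6.** A sequence $\{T_n\}$ of nonexpansive mappings on $H$ is *admissible for* $T$ if $F(T)\subset\bigcap_nF(T_n)$ and NST-condition(I) holds: for bounded $\{v_n\}$, $v_n-T_nv_n\to0$ implies $v_n-Tv_n\to0$.

These are the assumptions of [6]. The constant sequence $T_n=T$ is admissible.

**Lemma 2.7.** *Let $\Omega\ne\emptyset$, let $\{T_n\}$ be admissible, and let $n_1<n_2<\cdots$. If $\{v_j\}$ is bounded and $v_j-T_{n_j}v_j\to0$, then $v_j-Tv_j\to0$ and $\liminf_j\ell(v_j)\ge0$.*

*Proof.* Place $v_j$ in position $n_j$, fill the other positions with one point of $F(T)$, and apply NST-condition(I). By Lemma 2.1(2), every weak cluster point of $\{v_j\}$ lies in $F(T)$, where $\ell\ge0$. ∎

Let $\mathcal F$ be the class of differentiable convex functions on $H$ with 1-Lipschitz gradient. For triples $A=(w,h,g)$ and $A'=(w',h',g')$ in $H\times\mathbb R\times H$, put

$$\Delta(A,A')=h-h'-\langle g',w-w'\rangle-\tfrac12\|g-g'\|^2.$$

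We call $w$ the *base point* of $A$. A function $\psi$ *interpolates* $A$ if $\psi(w)=h$ and $\nabla\psi(w)=g$.

**Lemma 2.8** ([22, 23]). *A nonempty set $D$ of triples is interpolated by some $\psi\in\mathcal F$ if and only if $\Delta(A,A')\ge0$ for all $A,A'\in D$.*

*Proof.* Necessity is the standard inequality for smooth convex functions. We recall the proof of sufficiency because we need infinite $D$. Let

$$k(s)=\sup_{(w,h,g)\in D}\{\langle s,w\rangle-h+\tfrac12\|s-g\|^2\}.$$

For $(w',h',g')\in D$ we have $k(s)\ge\langle s,w'\rangle-h'$, and the hypothesis gives equality at $s=g'$. Thus $k$ is proper, lower semicontinuous and 1-strongly convex. Its conjugate lies in $\mathcal F$ and satisfies $k^*(w')=h'$ and $\nabla k^*(w')=g'$. ∎

## 3. Main Results

Fix sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}\subset(0,1)$ such that, as in [6],

- **(C1)** $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
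- **(C2)** $\alpha_n\ge a>0$, $\beta_n\ge b>0$ and $\alpha_n+\beta_n\le c<1$.

**Algorithm 1**

**Initialize.** Choose $x_0,x_1\in H$, numbers $\mu_n,\eta_n\ge0$ with $\eta_n\to0$, and errors $\varepsilon_n\in H$ with $\|\varepsilon_n\|=o(\gamma_n)$.

**For** $n\ge1$, set $\theta_n=\min\{\mu_n,\eta_n\gamma_n/\|x_n-x_{n-1}\|\}$, with $\theta_n=\mu_n$ if $x_n=x_{n-1}$, and compute

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+\varepsilon_n,\\ z_n=\gamma_nf(y_n)+(1-\gamma_n)T_ny_n,\\ x_{n+1}=(1-\alpha_n-\beta_n)y_n+\alpha_nT_nz_n+\beta_nT_ny_n.\end{cases}$$

An *orbit* is any sequence generated in this way. Let $\Phi_n$ be the mapping $y_n\mapsto x_{n+1}$. It is nonexpansive, being built from nonexpansive mappings by composition and convex combination. The orbits are exactly the sequences satisfying

$$x_{n+1}=\Phi_n(x_n+e_n),\qquad\|e_n\|=o(\gamma_n).\tag{3.1}$$

**Theorem 3.1.** *Let $f,T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and assume (C1) and (C2).*

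**(A)** *The following are equivalent:*

1. *$\Omega$ is a singleton and (1.1) is well-posed;*
2. *for every admissible $\{T_n\}$, every orbit converges strongly to a point $u$ with $u=P_{F(T)}f(u)$;*
3. *for $T_n\equiv T$, every orbit converges strongly.*

**(B)** *If $\Omega$ is nonempty and bounded, the following are equivalent:*

1. *(1.1) is well-posed;*
2. *for every admissible $\{T_n\}$, every orbit satisfies $d(x_n,\Omega)\to0$;*
3. *for $T_n\equiv T$, every orbit satisfies $d(x_n,\Omega)\to0$.*

*Proof.* In both parts, (2) clearly implies (3). Steps 1–3 prove that (1) implies (2), by a trapping argument of the kind used in finite dimensions in [15–17]. Steps 4 and 5 prove that (3) implies (1).

**Step 1: a one-step estimate.** Let $\{T_n\}$ be admissible and put $\kappa=b(1-c)$. We show that for every $R>0$ there is $M>0$ such that

$$\begin{aligned}\|\Phi_ny-v\|^2\le{}&\|y-v\|^2-\tfrac\kappa2\|y-T_ny\|^2-2\alpha_n\gamma_n\langle Gy,y-v\rangle\\&+M\gamma_n^2+M\|v-T_nv\|\end{aligned}\tag{3.2}$$

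for all $n$ and all $y,v\in B(0,R)$.

Put $\delta=\|v-T_nv\|$, $w=\gamma_ny+(1-\gamma_n)T_ny$ and

$$z=w-\gamma_nGy=\gamma_nf(y)+(1-\gamma_n)T_ny.$$

The $T_n$ have a common fixed point, so $y,v,f(y),T_ny,T_nv,z$ lie in a set whose diameter is at most some $K$ independent of $n,y,v$. For $x\in\{y,z\}$,

$$\|T_nx-v\|^2\le(\|x-v\|+\delta)^2\le\|x-v\|^2+3K\delta.$$

Hence $\|w-v\|^2\le\|y-v\|^2+3K\delta$. Since $\|w-y\|\le\|y-T_ny\|$ and $\|Gy\|\le K$,

$$\|z-v\|^2\le\|y-v\|^2+3K\delta-2\gamma_n\langle Gy,y-v\rangle+2K\gamma_n\|y-T_ny\|+K^2\gamma_n^2.$$

The identity for the squared norm of a convex combination gives

$$\begin{aligned}\|\Phi_ny-v\|^2\le{}&(1-\alpha_n-\beta_n)\|y-v\|^2+\alpha_n\|T_nz-v\|^2\\&+\beta_n\|T_ny-v\|^2-\kappa\|y-T_ny\|^2.\end{aligned}$$

Substituting the previous bounds and using $2K\gamma_n\|y-T_ny\|\le\frac\kappa2\|y-T_ny\|^2+\frac{2K^2}{\kappa}\gamma_n^2$ proves (3.2).

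**Step 2: descent away from $\Omega$.** In this step and the next, assume that $\Omega$ is nonempty and bounded and that (1.1) is well-posed. Write $d(x)=d(x,\Omega)$. For $p\in\Omega$,

$$\Phi_np-p=\alpha_n\big(T_n(p-\gamma_n\xi)-p\big),$$

so $\|\Phi_np-p\|\le\gamma_n\|\xi\|$. Therefore

$$d(\Phi_ny)\le d(y)+\gamma_n\|\xi\|\qquad\text{for all }y\in H.\tag{3.3}$$

We claim that for $0<\epsilon<R'$ there are $\lambda>0$ and $N$ such that

$$d(\Phi_ny)\le d(y)-\lambda\gamma_n\qquad\text{if }n\ge N\text{ and }\epsilon\le d(y)\le R'.\tag{3.4}$$

Otherwise there are $n_1<n_2<\cdots$ and points $v_j$ with $\epsilon\le d(v_j)\le R'$ and $d(\Phi_{n_j}v_j)>d(v_j)-\gamma_{n_j}/j$. The sequence $\{v_j\}$ is bounded, and for large $j$,

$$d(\Phi_{n_j}v_j)^2\ge d(v_j)^2-2R'\gamma_{n_j}/j.$$

Let $p_j=P_\Omega v_j$. By Lemmas 2.1(1) and 2.2,

$$\langle Gv_j,v_j-p_j\rangle\ge\tfrac12\|Gv_j-\xi\|^2+\ell(v_j).$$

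Apply (3.2) with $y=v_j$ and $v=p_j$, and divide by $\gamma_{n_j}$. For large $j$ this gives

$$\frac{\kappa}{2\gamma_{n_j}}\|v_j-T_{n_j}v_j\|^2+\alpha_{n_j}\big(\|Gv_j-\xi\|^2+2\ell(v_j)\big)\le\frac{2R'}j+M\gamma_{n_j}.$$

Since $\ell(v_j)$ is bounded, $v_j-T_{n_j}v_j\to0$. Lemma 2.7 yields $v_j-Tv_j\to0$ and $\liminf_j\ell(v_j)\ge0$. Since $\alpha_{n_j}\ge a$, the same inequality gives $\limsup_j(\|Gv_j-\xi\|^2+2\ell(v_j))\le0$. Hence $r(v_j)\to0$, although $d(v_j)\ge\epsilon$. This contradicts well-posedness and proves (3.4).

**Step 3: boundedness and convergence.** Fix an orbit, with perturbations $e_n$ as in (3.1). Given $\epsilon,R>0$, take $\lambda$ and $N$ from (3.4) with $R'=R+\epsilon$. Increase $N$ so that $\|e_n\|\le\min\{\epsilon,\lambda\gamma_n/2\}$ and $\gamma_n\|\xi\|\le\epsilon$ for $n\ge N$. Then

$$d(\Phi_n(x+e_n))\le\max\{2\epsilon,\ d(x)-\lambda\gamma_n/2\}\qquad\text{if }n\ge N\text{ and }d(x)\le R.\tag{3.5}$$

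Indeed, use (3.3) if $d(x+e_n)<\epsilon$, and (3.4) otherwise.

First take $\epsilon=1$ and $R=2$. Choose $\tilde x_N\in\Omega$ and set $\tilde x_{n+1}=\Phi_n(\tilde x_n+e_n)$, with the same vectors $e_n$. By (3.5), $d(\tilde x_n)\le2$ for all $n\ge N$. Since $\Phi_n$ is nonexpansive, $\|x_n-\tilde x_n\|$ is nonincreasing. Thus $\{x_n\}$ is bounded.

Now take $R>\sup_nd(x_n)$ and any $\epsilon>0$. By (3.5) and $\sum_n\gamma_n=\infty$, the sequence $d(x_n)$ eventually enters $[0,2\epsilon]$ and stays there. Hence $d(x_n)\to0$, and (1) implies (2) in both parts.

**Step 4: orbits can follow approximating sequences.** Let $T_n\equiv T$, $u\in\Omega$, and let $\{v_j\}$ be approximating. We construct an orbit and indices $n_k\to\infty$ and $j_k\ge k$, with $j_k\equiv k\pmod2$, such that

$$\|x_{n_{k+1}}-v_{j_k}\|^2\le1/k.\tag{3.6}$$

Choose $R_0\ge\max\{\sup_j\|v_j\|,\|u\|+\|\xi\|\}$, put $R=3R_0+1$, and take $M$ from (3.2). Define

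$$\delta_n=M\gamma_n+\sup_{\|y\|\le R}\Big\{-\frac\kappa{2\gamma_n}\|y-Ty\|^2-2\alpha_n\ell(y)\Big\}.$$

The supremum is nonnegative, as $y=u$ shows. If it stayed above a positive number along a subsequence, there would be a bounded sequence on which $y-Ty\to0$ and $\ell$ is bounded above by a negative number. Lemma 2.7 excludes this, so $\delta_n\to0$.

For $y,v\in B(0,R)$, monotonicity gives

$$\langle Gy,y-v\rangle\ge\langle Gv,y-v\rangle\ge\ell(y)-|\ell(v)|-2R\|Gv-\xi\|.$$

With $M'=M+4R+2$, estimate (3.2) therefore implies

$$\|\Phi_ny-v\|^2\le\|y-v\|^2+\gamma_n\delta_n+M'r(v).\tag{3.7}$$

Put $t_n=\min\{1,\sqrt{\delta_n}+(\gamma_1+\dots+\gamma_n)^{-1}\}$. Then $t_n\to0$, $\delta_n/t_n\to0$, and $\sum_nt_n\gamma_n=\infty$ by the Abel–Dini theorem. Choose $n_1<n_2<\cdots$ such that

$$\delta_n\le\frac{t_n}{4k}\quad(n\ge n_k),\qquad(2R_0+1)^2\prod_{n_k\le n<n_{k+1}}(1-t_n\gamma_n)\le\frac1{2k}.$$

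Then choose $j_k\ge k$, of the same parity as $k$, such that $M'r(v_{j_k})\le t_n\gamma_n/(4k)$ for $n_k\le n<n_{k+1}$.

Start at $x_1=u$ and take $e_n=u-x_n$ for $n<n_1$. Then $\|x_{n_1}\|\le\|u\|+\|\xi\|\le R_0$. For $n_k\le n<n_{k+1}$ take

$$e_n=t_n\gamma_n(v_{j_k}-x_n).$$

Suppose $\|x_{n_k}\|\le R_0+1$, so that $\|x_{n_k}-v_{j_k}\|\le2R_0+1$. As long as $\|x_n-v_{j_k}\|\le2R_0+1$, the point $x_n+e_n$ lies in $B(0,R)$, and (3.7) gives

$$\|x_{n+1}-v_{j_k}\|^2\le(1-t_n\gamma_n)\|x_n-v_{j_k}\|^2+\frac{t_n\gamma_n}{2k}.$$

So this bound on the distance persists through the block, and iterating the inequality gives (3.6). In particular $\|x_{n_{k+1}}\|\le R_0+1$, which completes the induction. Finally, $\|e_n\|\le(2R_0+1)t_n\gamma_n$ for $n\ge n_1$, so the sequence is an orbit.

**Step 5: necessity.** In part (B), if (1.1) is not well-posed, some approximating sequence stays at a positive distance from $\Omega$. Step 4 gives an orbit with $d(x_n,\Omega)\not\to0$.

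Now assume (A)(3). Let $u$ be the limit of an orbit with $e_n=0$, and apply (3.2) with $y=x_n$ and $v=p\in F(T)$. Letting $n\to\infty$ shows that $Tu=u$. If $\langle Gu,u-p\rangle>0$, then (3.2) shows that $\|x_n-p\|^2$ eventually decreases by at least a fixed positive multiple of $\gamma_n$ at each step. This contradicts (C1). Hence $u\in\Omega$.

Suppose some approximating sequence does not converge to $u$. Take a subsequence that stays away from $u$, and alternate its terms with $u$. The result is approximating, and Step 4 produces an orbit that is not Cauchy. Thus every approximating sequence converges to $u$. Constant sequences in $\Omega$ are approximating, so $\Omega=\{u\}$ and (1.1) is well-posed. ∎

**Remark 3.2.** If $f$ is a contraction, then $\Omega$ is a singleton and $G$ is strongly monotone, hence satisfies $(S)_+$ everywhere. Theorem 3.1 then gives the conclusion of [6, Theorem 3.1] for Algorithm 1. Meir–Keeler contractions are covered too: by [9], for each $\epsilon>0$ they contract all distances at least $\epsilon$ by a common factor less than one.

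The safeguard in [6] has $\eta_n\alpha_n$ where ours has $\eta_n\gamma_n$. Some correction is needed, because the proof there uses the constant $\sup_n(1-(1-k)\alpha_n\gamma_n)/\gamma_n$, which is infinite. For a counterexample to the printed statement, take $H=\mathbb R$, $T_n=T=I$, $f=0$, $\alpha_n=\frac12$, $\beta_n=\frac14$, $\gamma_n=\frac1{n+1}$, and

$$x_n=2-\frac1{n+1},\qquad\eta_n=2\Big(\frac{x_{n+1}}{1-\gamma_n/2}-x_n\Big),\qquad\mu_n=\frac{\eta_n}{2(x_n-x_{n-1})}.$$

Then $0<\eta_n\to0$, and the algorithm of [6] generates $x_n\to2$, whereas $\Omega=\{0\}$.

**Remark 3.3.** The necessity in Theorem 3.1 uses the errors. Let $H=\ell^2$, $T=I$ and $(Gx)(i)=x(i)/i$. The unit vectors form an approximating sequence, so the problem is not well-posed. Nevertheless, every orbit with $e_n=0$ converges to $0$. The next theorem gives an obstruction that persists under exact computation.

A *deterministic first-order method* acts on an unknown $\varphi\in\mathcal F$ as follows. At step $n$ it chooses a point $w_n$, receives $\varphi(w_n)$ and $\nabla\varphi(w_n)$, and outputs a point $x_n$. Its choices are arbitrary functions of the answers received so far. It may use complete knowledge of $f$ and unlimited memory. The associated problem (1.1) has $T=I-\nabla\varphi$, so that $F(T)=\arg\min\varphi$.

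**Theorem 3.4.** *Let $f:H\to H$ be nonexpansive and assume (C1) and (C2). The following are equivalent:*

1. *$I-f$ satisfies $(S)_+$ at every point of $H\setminus F(f)$.*
2. *Whenever $T$ is nonexpansive, $\Omega$ is nonempty and bounded, $F(T)\cap F(f)=\emptyset$ and $\{T_n\}$ is admissible, every orbit of Algorithm 1 satisfies $d(x_n,\Omega)\to0$.*
3. *Some deterministic first-order method satisfies $d(x_n,\Omega)\to0$ for every $\varphi\in\mathcal F$ whose set of minimizers is nonempty, bounded and disjoint from $F(f)$.*

*Proof.* Proposition 2.5 and Theorem 3.1(B) show that (1) implies (2). Algorithm 1 with $T_n=I-\nabla\varphi$ and $\varepsilon_n=0$ is a deterministic first-order method, so (2) implies (3).

Suppose that $(S)_+$ fails at a point $u$ with $\zeta:=Gu\ne0$. Then $H$ is infinite-dimensional. Fix a method. We construct a function on which it fails, using the resisting-oracle principle of Nemirovski and Yudin [24].

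**Step 1: decoy solutions.** There is a sequence $v_j\rightharpoonup u$, bounded away from $u$, with $\limsup_j\langle Gv_j,v_j-u\rangle\le0$. By monotonicity, $\langle Gv_j-\zeta,v_j-u\rangle\to0$. Choose

$$0<\rho\le\min\{\inf_j\|v_j-u\|,\ \|\zeta\|/8\},$$

and let $v_j'$ be the point of the segment $[u,v_j]$ at distance $\rho$ from $u$. Then $v_j'\rightharpoonup u$. Lemma 2.1(1) and monotonicity give

$$\tfrac12\|Gv'_j-\zeta\|^2\le\langle Gv_j'-\zeta,v_j'-u\rangle\le\langle Gv_j-\zeta,v_j-u\rangle.$$

Hence $\epsilon_j:=\|Gv_j'-\zeta\|+|\langle\zeta,v_j'-u\rangle|\to0$.

Choose $s_j>0$ with $s_j\to0$ and $\epsilon_j/s_j\to0$, and put $q_j=v_j'-s_j\zeta$. Then $q_j\rightharpoonup u$. After discarding finitely many terms, we have $\rho/2<\|q_j-u\|<2\rho$ and

$$\begin{aligned}\langle Gq_j,q_j-u\rangle&\le\epsilon_j-s_j\|\zeta\|^2+2\rho(\epsilon_j+2s_j\|\zeta\|)\\&\le(1+2\rho)\epsilon_j-\tfrac12s_j\|\zeta\|^2<0.\end{aligned}\tag{3.8}$$

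Put $B=B(u,2\rho)$. On $B$ we have $\|Gx-\zeta\|\le4\rho<\|\zeta\|$, so $B\cap F(f)=\emptyset$.

For each $q=q_j$ there is $\sigma\in(0,\rho/2)$ such that the tube $K=[u,q]+B(0,\sigma)$ lies in $B$ and has the following property:

> **(P)** If $C\subset K$ is closed and convex and meets $B(q,\sigma)$, then every $p$ with $p=P_Cf(p)$ satisfies $\|p-u\|\ge\rho/2$.

The inclusion holds for all small $\sigma$. If (P) failed for arbitrarily small $\sigma$, there would be points $q_i'\to q$ and $p_i$ with

$$d(p_i,[u,q])\to0,\qquad\|p_i-u\|<\rho/2,\qquad\langle Gp_i,q_i'-p_i\rangle\ge0.$$

By monotonicity, $\langle Gq_i',q_i'-p_i\rangle\ge0$. Along a subsequence, $p_i\to u+t(q-u)$ with $t<1$. Thus $(1-t)\langle Gq,q-u\rangle\ge0$, contrary to (3.8).

**Step 2: strict tables.** Write $O_q=(q,0,0)$. A *strict table* is a finite set $D$ of triples with distinct base points such that $O_u\in D$ and $\Delta(A,A')>0$ for all distinct $A,A'\in D$. Define

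$$U(D)=\{q\in H:\Delta(O_q,A)>0\text{ for all }A\in D\setminus\{O_u\}\}.$$

Each function $q\mapsto\Delta(O_q,A)$ is continuous and affine, so $U(D)$ is a weakly open neighborhood of $u$. Also $\Delta(A,O_q)=\Delta(A,O_u)$ and $\Delta(O_q,O_u)=0$. By Lemma 2.8, $D\cup\{O_q\}$ has an interpolant in $\mathcal F$ whenever $q\in U(D)$.

Let $\chi\in\mathcal F$ interpolate $O_u$, and let $0<\tau<1$. For a set $E$ of triples, let $(1-\tau)E+\tau\chi$ consist of the triples

$$\big(w,\ (1-\tau)h+\tau\chi(w),\ (1-\tau)g+\tau\nabla\chi(w)\big),\qquad(w,h,g)\in E.$$

For fixed base points, $\Delta$ is concave in the remaining entries. Hence $(1-\tau)E+\tau\chi$ is strict if $E$ is strict. We need three operations on a strict table $D$.

*(a) Splitting. If $q\in U(D)$, then for small $\tau>0$ we can write $D=(1-\tau)E+\tau\chi$ with $E$ strict and $q\in U(E)$.*

The equation determines $E$, which contains $O_u$ and tends to $D$ as $\tau\to0$. Only finitely many strict inequalities have to be preserved.

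*(b) Answering a query. Let $V\subset U(D)$ be nonempty and open, and let $w\in H$. There is a strict table $D^+\supset D$ that has $w$ as a base point and satisfies $V\cap U(D^+)\ne\emptyset$.*

If $w$ is already a base point, take $D^+=D$. Otherwise choose $q\in V$ outside the finitely many lines $u+\mathbb R(w-w')$, where $w'$ runs through the base points of $D$. Let $Q$ be the orthogonal projection onto $(q-u)^\perp$, and put $\chi(x)=\frac14\|Q(x-u)\|^2$. For the triples of $\chi$ at $x$ and $x'$, the value of $\Delta$ is $\frac18\|Q(x-x')\|^2$. This is positive when $x=w$ and $x'$ is $q$ or a base point of $D$.

Split $D$ as in (a), and let $\psi'\in\mathcal F$ interpolate $E\cup\{O_q\}$. Then $\psi=(1-\tau)\psi'+\tau\chi$ interpolates $D\cup\{O_q\}$. Add the triple of $\psi$ at $w$ to $D$. By concavity of $\Delta$, the resulting table $D^+$ is strict and $q\in U(D^+)$.

*(c) Excluding a ball. Let $Z$ be a closed ball with $u\notin Z$. There is a strict table $D^+\supset D$ such that no interpolant of $D^+$ in $\mathcal F$ has a minimizer in $Z$.*

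Split $D$ using $\chi=\frac14\|\cdot-u\|^2$, let $\psi'\in\mathcal F$ interpolate $E$, and put $\psi=(1-\tau)\psi'+\tau\chi$. This function interpolates $D$ and is strongly convex with minimizer $u$. Any two of its triples with distinct base points have $\Delta>0$. Let $w$ minimize $\psi$ over $Z$, and add its triple to $D$ if it is not already there. For any interpolant $\hat\psi\in\mathcal F$ of the new table and any $p\in Z$,

$$\hat\psi(p)\ge\psi(w)+\langle\nabla\psi(w),p-w\rangle\ge\psi(w)>0=\hat\psi(u).$$

**Step 3: the oracle.** The function presented to the method will be

$$\varphi=\tfrac12\psi+\tfrac14d(\cdot,B)^2,$$

where $\psi\in\mathcal F$ interpolates $O_u$. Then $\varphi\in\mathcal F$, and $\arg\min\varphi=B\cap\arg\min\psi$ is nonempty, bounded and disjoint from $F(f)$. It suffices to specify the answers for $\psi$.

We proceed in stages. Each stage starts with a strict table $D$ containing all earlier answers. Initially $D=\{O_u\}$.

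Since $q_j\rightharpoonup u$, we can choose $q=q_j\in U(D)$. Take $\sigma$ and $K$ as in (P), and put $\chi=\frac12d(\cdot,K)^2$. By (a), write $D=(1-\tau)E_0+\tau\chi$ with $E_0$ strict and $q\in U(E_0)$. Choose a closed ball $V_0\subset U(E_0)\cap B(q,\sigma)$ of positive radius. The objects $\tau$ and $\chi$ stay fixed during the stage.

At the $i$-th query of the stage, apply (b) to $E_{i-1}$ and the interior of $V_{i-1}$. We obtain a strict table $E_i\supset E_{i-1}$ having the query as a base point, and a closed ball

$$V_i\subset V_{i-1}\cap U(E_i)$$

with radius in $(0,2^{-i})$. Answer from the strict table $(1-\tau)E_i+\tau\chi$, which contains $D$.

The stage ends as soon as the method outputs a point $x_n$ with $\|x_n-u\|>\rho/4$. We then apply (c) to the table $(1-\tau)E_i+\tau\chi$ with $Z=B(x_n,\rho/4)$, and start the next stage with the result. There are two cases.

**Case 1: some stage never ends.** The balls $V_i$ of this stage have a common point $q^*$. By Lemma 2.8, some $\psi'\in\mathcal F$ interpolates $\bigcup_iE_i\cup\{O_{q^*}\}$. The function $\psi=(1-\tau)\psi'+\tau\chi$ reproduces every answer given. Both $\psi'$ and $\chi$ are nonnegative and vanish at $q^*$. Hence $q^*\in\arg\min\varphi\subset K$. By (P), every point of $\Omega$ is at distance at least $\rho/2$ from $u$. All outputs of the stage lie in $B(u,\rho/4)$, so $d(x_n,\Omega)\ge\rho/4$ for all large $n$.

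**Case 2: every stage ends.** The starting tables of the stages form an increasing sequence. By Lemma 2.8, their union has an interpolant $\psi\in\mathcal F$, which reproduces every answer. By (c), the last output of each stage is at distance at least $\rho/4$ from $\arg\min\psi$, and hence from $\Omega$.

In both cases $\limsup_nd(x_n,\Omega)\ge\rho/4$. Thus (3) fails. ∎

We now turn to the bi-level problem

$$\min_{x\in X^*}\omega(x),\qquad X^*=\operatorname*{arg\,min}_{x\in H}\big(\varphi_1(x)+\varphi_2(x)\big),\tag{3.9}$$

and again denote its solution set by $\Omega$.

**Assumption 1.** The function $\omega:H\to\mathbb R$ is convex with $L_\omega$-Lipschitz gradient.

**Assumption 2.** The function $\varphi_1:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $\varphi_2$ is proper, convex and lower semicontinuous, and $X^*\ne\emptyset$.

The function $\omega$ has the *Kadec–Klee property at* $u$ if $v_j\rightharpoonup u$ and $\omega(v_j)\to\omega(u)$ imply $v_j\to u$.

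**Algorithm 2**

Choose $s\in(0,2/L_\omega]$ and $c_n\in(0,2/L)$ with $\inf_nc_n>0$. Run Algorithm 1 with

$$f=I-s\nabla\omega,\qquad T_n=\operatorname{prox}_{c_n\varphi_2}(I-c_n\nabla\varphi_1).$$

**Theorem 3.5.** *Let Assumption 1 hold.*

1. *Suppose that Assumption 2, (C1) and (C2) hold, that $\Omega$ is nonempty and bounded, and that $\omega$ has the Kadec–Klee property at every point of $\Omega$. Then Algorithm 2 satisfies $d(x_n,\Omega)\to0$. In particular, $x_n\to u$ if $\Omega=\{u\}$.*
2. *Suppose that the Kadec–Klee property fails at a point that does not minimize $\omega$ over $H$. Then for every deterministic first-order method there is a problem (3.9) with $\varphi_1\in\mathcal F$, $\varphi_2=0$ and $X^*$ nonempty and bounded, on which $d(x_n,\Omega)\not\to0$.*

*Proof.* The mapping $f$ is nonexpansive, $G=s\nabla\omega$, and $F(f)=\arg\min\omega$. We first show that the Kadec–Klee property at $u$ is equivalent to $(S)_+$ at $u$. Let $v_j\rightharpoonup u$.

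If $\limsup_j\langle\nabla\omega(v_j),v_j-u\rangle\le0$, then convexity and weak lower semicontinuity give $\omega(v_j)\to\omega(u)$. So the Kadec–Klee property implies $(S)_+$. Conversely, let $\omega(v_j)\to\omega(u)$ and put $m_j=(u+v_j)/2$. Then $m_j\rightharpoonup u$ and

$$\langle\nabla\omega(m_j),m_j-u\rangle=\langle\nabla\omega(m_j),v_j-m_j\rangle\le\omega(v_j)-\omega(m_j).$$

The upper limit of the right side is at most zero. Thus $(S)_+$ gives $m_j\to u$, and hence $v_j\to u$. Part (2) now follows from Theorem 3.4.

For part (1), let $\underline c=\inf_nc_n$ and $T=\operatorname{prox}_{\underline c\varphi_2}(I-\underline c\nabla\varphi_1)$. The mappings $T$ and $T_n$ are nonexpansive with fixed point set $X^*$, so (1.1) is the optimality condition for (3.9). Put $p=\|x-Tx\|$ and $p_n=\|x-T_nx\|$. Monotonicity of $\partial\varphi_2$ and the Cauchy–Schwarz inequality give the familiar estimate

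$$(p-p_n)\Big(\frac p{\underline c}-\frac{p_n}{c_n}\Big)\le0.$$

Since $\underline c\le c_n$, this forces $p\le p_n$. Hence $\{T_n\}$ is admissible for $T$, and Proposition 2.5 and Theorem 3.1(B) apply. ∎

## 4. Application

In the extreme learning machine model used for classification in [6], the output weights minimize

$$\|\mathbf Hx-\mathbf t\|^2+\lambda\|x\|_1.\tag{4.1}$$

Here $\mathbf t\in\mathbb R^N$ contains the training targets and $\mathbf H$ is the hidden-layer operator. We allow $\lambda\ge0$ and either $H=\mathbb R^m$ or $H=\ell^2$, with $\mathbf H$ bounded. The second choice corresponds to countably many hidden nodes.

The set $X^*$ of minimizers is nonempty: the objective is coercive if $\lambda>0$, and $\mathbf H$ has closed range if $\lambda=0$. We examine three outer criteria. No numerical comparison is claimed.

**Example 4.1 (validation loss).** Let $H=\mathbb R^m$, $\lambda>0$ and $\omega(x)=\|\mathbf H_vx-\mathbf t_v\|^2$, the loss on a validation set. If there are fewer validation samples than hidden nodes, $\omega$ is not strongly convex. Since $X^*$ is compact, Theorem 3.5(1) gives $d(x_n,\Omega)\to0$. The predictions $\mathbf H_vx_n$ converge, because $\mathbf H_v$ is constant on $\Omega$. This is the analogue for Algorithm 2 of the results in [15, 17].

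**Example 4.2 (Huber penalty).** Let $H=\ell^2$ and $\omega(x)=\sum_ih(x(i))$, where $h(t)=t^2/2$ for $|t|\le1$ and $h(t)=|t|-\frac12$ otherwise. The gradient clips each coordinate to $[-1,1]$. Since

$$\omega(x)=\sup_{y\in\ell^2,\ \|y\|_\infty\le1}\{\langle y,x\rangle-\tfrac12\|y\|^2\}\ge\|x\|-\tfrac12,$$

the set $\Omega$ is nonempty and bounded.

To check $(S)_+$, let $v_j\rightharpoonup u$ with $\limsup_j\langle\nabla\omega(v_j),v_j-u\rangle\le0$. Lemma 2.1(1) gives $\nabla\omega(v_j)\to\nabla\omega(u)$. Choose $m$ with $|u(i)|\le\frac12$ for $i>m$. For large $j$, no coordinate of $v_j$ beyond $m$ is clipped, so these tails converge in norm. The first $m$ coordinates converge as well. Hence $v_j\to u$, and Algorithm 2 satisfies $d(x_n,\Omega)\to0$.

Adding $\sum_i2^{-i}x(i)^2$ preserves $(S)_+$ and makes the solution unique, so the iterates then converge strongly. The new gradient is not uniformly monotone on bounded sets, as the pairs $2\mathbf e_i,3\mathbf e_i$ show, where $\mathbf e_i$ is the $i$-th unit vector. This criterion is therefore outside the scope of [6, 8, 9].

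**Example 4.3 (a weaker norm).** Let $H=\ell^2$ and $\omega(x)=\frac12\sum_ix(i)^2/i$. This function is smooth and strictly convex, so it has exactly one minimizer on every nonempty bounded closed convex set. The sequence $u+\mathbf e_j$ shows that the Kadec–Klee property fails at every $u$. By Theorem 3.5(2), no deterministic first-order method converges strongly to the bi-level solution for all smooth convex inner problems with nonempty bounded $X^*$. This does not exclude methods designed for a particular inner model such as (4.1).

## 5. Conclusion

With a corrected inertial safeguard, the algorithm of [6] does not need a contraction. For a nonexpansive outer mapping, unique solvability together with well-posedness is necessary and sufficient for strong convergence under errors of size $o(\gamma_n)$.

On problems with a nonempty bounded solution set and $F(T)\cap F(f)=\emptyset$, the algorithm approaches the solution set in norm for every nonexpansive $f$ for which any deterministic first-order method can guarantee this. These mappings are characterized by condition $(S)_+$ outside $F(f)$, which for smooth convex outer functions is the Kadec–Klee property. Unbounded solution sets, randomized methods and rates of convergence are not treated here.
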